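# The Price of Sparsity in Multi-Subspace Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multi-Subspace Representation of Luo, Nie, Ding and Huang minimizes a trace norm plus δ times an ℓ₁ norm over the affine self-representations of the data. Without the ℓ₁ term, a d-dimensional subspace produces exactly d+1 nonzero singular values. We ask what replaces this number when δ > 0. For n uniform samples from any convex body and for every δ, we determine the trace norm and the numerical rank of all minimizers up to constant factors. Both are given by one integral involving the Macbeath regions of the body. For fixed δ the answer is $(\log n)^d$ for polytopes and $n^{(d-1)/(d+3)}$ for ellipsoids of dimension d ≥ 2, and these shapes are the two extremes. The lower bound rests on a maximal inequality for the caps of an arbitrary convex body.

## 1 Introduction

Self-representation models write each data point as a combination of the data points and read the structure of the data from the coefficient matrix. The Multi-Subspace Representation (MSR) of [1] asks this matrix to be affine, sparse and of low rank. It is motivated by a block diagonal matrix in which a d-dimensional subspace has a block of rank d+1.

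Later theory has concentrated on whether the blocks separate and stay connected. Here we ask about the spectrum *inside* a block. The affine constraint turns the ℓ₁ norm into a charge on negative coefficients. A point near the boundary of the data can avoid this charge only by using other points near the same part of the boundary. The spectrum therefore records the shape of the data within their subspace.

In this paper we (1) give a formula for the trace norm and numerical rank of the minimizers, uniformly in the shape, the sample size and the weight, (2) carry it over to the noise-tolerant model of [1], and (3) find the cheapest and the most expensive shapes. For every fixed δ > 0 and every shape, the rank tends to infinity with the sample size, even on noiseless data.

## 2 Problem Description and Our Solution

### 2.1 The Problem

Let $X=[x_1,\dots,x_n]$, and let $\tilde X$ be $X$ with a row of ones appended. Call $Z=[z_1,\dots,z_n]$ *feasible* if $\tilde XZ=\tilde X$. The model of [1, Eq. (13)] minimizes $\|Z\|_*+\delta\|Z\|_1$ over feasible $Z$.

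Put $\nu(z)=\sum_i\max(-z_i,0)$. Feasible columns sum to one, so after subtracting the constant $\delta n$ the objective is

$$J(Z)=\|Z\|_*+2\delta\sum_j\nu(z_j).\tag{1}$$

We allow $\delta=\infty$, which imposes $Z\ge0$. For $\delta=0$ the projector $\tilde X^+\tilde X$ is optimal [1]. Our question is: *for δ > 0, how large is the trace norm of a minimizer, and how many of its singular values are significant?*

### 2.2 The Solution

**One Subspace.** Let the $x_j$ be independent and uniform in a d-dimensional convex body Ω. Feasibility is invariant under affine isomorphisms, so we take $\Omega\subset\mathbb R^d$ with volume $|\Omega|=1$ and centroid 0. For $x\in\Omega$ define

$$A(x)=(\Omega-x)\cap(x-\Omega),\qquad v(x)=|A(x)|,$$

$$h(x)=1-\min\{t\ge0:x\in t\Omega\},\qquad w(x)=n\min\{1,\delta h(x)\},$$

with $w=n$ if $\delta=\infty$. The set $x+A(x)$ is the *Macbeath region* of $x$, and $h(x)$ is its relative depth. Let

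$$\Phi=1+\int_\Omega\min\{1/v(x),\,w(x)\}\,dx.\tag{2}$$

The symbols ≲, ≳ and ≍ hide factors that depend only on d.

**Theorem 1.** *For every $d\ge1$ and $\eta\in(0,1)$ there are $c_0,c,C>0$ such that the following holds for all Ω, n and $\delta\in(0,\infty]$. With probability at least $1-\eta$, for every minimizer Z of (1), each of*

$$J(Z),\qquad \|Z\|_*,\qquad \#\{i:\sigma_i(Z)\ge c_0\}$$

*lies between $c\Phi$ and $C\Phi$. In particular, $\operatorname{rank}Z\ge c\Phi$.*

The theorem follows from the next two propositions, Markov's inequality, and the bound $c_0\,\#\{i:\sigma_i\ge c_0\}\le\|Z\|_*\le J(Z)$. Both propositions are proved in §4.

**Proposition 1.** *There is a feasible Z, depending on the sample, with $\mathbb E[J(Z)+\operatorname{rank}Z]\lesssim\Phi$.*

**Proposition 2.** *For every d, η and $\Lambda\ge1$ there is $c>0$ such that, with probability at least $1-\eta$, every feasible Z with $J(Z)\le\Lambda\Phi$ has at least $c\Phi$ singular values of size at least c.*

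Thus Φ is also the order of the smallest exact rank among representations that are optimal up to a large enough constant factor.

**K Subspaces.** Suppose that $\delta<\infty$ and that the column spaces of $\tilde X_1,\dots,\tilde X_K$ form a direct sum. Deleting nonzero off-diagonal blocks of $Z$ preserves feasibility, does not increase $\|Z\|_*$, and decreases $\|Z\|_1$ (see [1,2]). The problem therefore splits, and Theorem 1 applies to each uniformly sampled block.

## 3 The Noise-Tolerant Model

### 3.1 The Same Law Holds

The experiments of [1] use the relaxation

$$\min_Z\ \|\tilde X-\tilde XZ\|_{\ell_2/\ell_1}+\lambda\|Z\|_*+\delta\|Z\|_1\tag{3}$$

with $\delta=1$, where the first term sums the Euclidean norms of the columns. This model is not affine invariant, so here we leave Ω in its ambient space. Put $\rho=(1+\operatorname{dist}(0,\operatorname{aff}\Omega)^2)^{1/2}$.

**Theorem 2.** *Fix Ω, η, $\lambda>0$ and $0<\delta<\rho$, and compute Φ for the normalized body with weight $\delta/\lambda$. There are $c,C>0$ such that for all large n, with probability at least $1-\eta$, every minimizer of (3) has trace norm at most $C\Phi$ and at least $c\Phi$ singular values of size at least c.*

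This covers $\delta=1$ whenever the subspace misses the origin.

*Proof.* Let $E=\tilde X-\tilde XZ$ have columns $e_j$. The last entry of $e_j$ is $s_j=1-\mathbf 1^Tz_j$. If $s_j\neq0$, then $e_j/s_j\in\operatorname{aff}\Omega\times\{1\}$, so $\|e_j\|\ge\rho|s_j|$. Since $\|z_j\|_1=1-s_j+2\nu(z_j)$, the objective minus $\delta n$ is at least

$$(1-\delta/\rho)\sum_j\|e_j\|+\lambda\|Z\|_*+2\delta\sum_j\nu(z_j).$$

By Proposition 1, this is $O(\Phi)$ at every minimizer, with probability at least $1-\eta/3$.

The matrix $Z'=Z+\tilde X^+E$ is feasible. The law of large numbers gives $\|\tilde X^+\|=O(n^{-1/2})$ with probability tending to one. Then

$$\|\tilde X^+E\|_*\le\|\tilde X^+E\|_1=O\Big(\sum_j\|e_j\|\Big),$$

so $J(Z')=O(\Phi)$ and Proposition 2 applies to $Z'$. As $Z'-Z$ has rank at most $d+1$, we have $\sigma_i(Z)\ge\sigma_{i+d+1}(Z')$. The shift is harmless because $\Phi\to\infty$ by Corollary 1 below. ∎

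### 3.2 Relation to Previous Work

Wang, Xu and Leng [3] analyze the same pair of norms with a zero diagonal, and give conditions that exclude edges between subspaces. Li, You and Vidal [4] observe that the ℓ₁ norm is constant on nonnegative affine representations, and treat extreme and interior points separately. Eq. (1) starts from their observation.

Two earlier results concern rank. Zhang and Xia [5] show that a zero diagonal costs at least one extra unit of rank per block. Drusvyatskiy, Vavasis and Wolkowicz [6] relate rank to the number of zeros at extreme solutions. I know of no earlier growth rate for the spectrum of (1) or (3).

Lemma 1 and the covering step in Lemma 2 are standard in the theory of Macbeath regions [7,8,9]. Two analytic devices below are also classical: passing from a Fourier bound to a Laplace bound by complex analysis, and gaining a logarithm by averaging twice.

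## 4 A Construction and Its Analysis

### 4.1 Outline

The integrand of (2) reflects three ways to represent a point $x$:

- Averaging over its Macbeath region costs about $1/(nv(x))$.
- Using the point itself costs 1.
- Extrapolating from slightly deeper points costs about $\delta h(x)$.

The construction combines these options. For the lower bound we find about Φ disjoint cells, each of which must place half its weight in a small cap. These caps can overlap heavily, and controlling the overlap is the main difficulty.

**Lemma 1.**

(a) *The function $v^{1/d}$ is concave, and $v(0)\ge d^{-d}$.*

(b) *If $u\in x+tA(x)$ and $0\le t<1$, then $(1-t)A(x)\subset A(u)\subset(1+t)A(x)$.*

(c) *For each interior point x there is an affine function $\ell_x$ with $\ell_x(x)=1$ such that, on Ω,*

$$0\le\ell_x\le\frac{d+1}{h(x)},\qquad v\le\ell_x^d\,v(x),\qquad|\{\ell_x\le t\}|\le(dt)^dv(x).$$

*Proof.* Convexity gives $A((1-t)x+ty)\supset(1-t)A(x)+tA(y)$. Concavity of $v^{1/d}$ follows by Brunn–Minkowski. For (b), write $u=x+te$ and apply the inclusion to $u=(1-t)x+t(x+e)$ and to $x=(u+t(x-e))/(1+t)$.

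A convex body $G\subset\Omega$ with centroid $g$ satisfies $g-G\subset d(G-g)$. Hence $v(g)\ge d^{-d}|G|$, which completes (a).

Let $\ell_x$ be an affine majorant of $(v/v(x))^{1/d}$ that touches it at $x$. Taking $G=\{\ell_x\le t\}$ gives the volume bound. Finally, $\ell_x\ge0$ implies $1=\ell_x(x)\ge h(x)\ell_x(0)$, and together with $-\Omega/d\subset\Omega$ it implies $\ell_x\le(d+1)\ell_x(0)$. ∎

We will often use that an affine function $\ell\ge0$ on Ω is at most $2\ell(x)$ on $x+A(x)$.

Put $\tau=n\min(1,\delta)$ and $\beta=1/(16d)$. Let $L\ge1$ satisfy

$$\tau\ge2(2d)^dL.\tag{4}$$

The set $D_L=\{vw\ge L\}$ is a compact subset of the interior of Ω. It is convex because $v$ and $w$ are log-concave, and it contains $\Omega/2$ by (4). Choose a maximal family $p_1=0,p_2,\dots,p_M\in D_L$ whose *cells* $Q_a=p_a+\beta A(p_a)$ are disjoint. Write $v_a=v(p_a)$.

**Lemma 2.** *The sets $p_a+4\beta A(p_a)$ cover $D_L$, and $L^{-1+1/(2d)}\Phi\lesssim M\lesssim\Phi$.*

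*Proof.* For $x\in D_L$, the set $x+\beta A(x)$ meets some $Q_a$. Lemma 1(b) gives $A(x)\subset3A(p_a)$, so $x\in p_a+4\beta A(p_a)$. Since $v\asymp v_a$ on this set, $\int_{D_L}1/v\lesssim M$.

On $Q_a$, concavity gives $w\ge(1-\beta)w(p_a)\gtrsim1/v_a$. Each cell therefore contributes $\gtrsim1$ to Φ, and $M\lesssim\Phi$.

To bound the integral outside $D_L$, parametrize each ray from 0 by $h$. The volume element is proportional to $(1-h)^{d-1}dh$. The ray leaves $D_L$ at some $h_*\le1/2$, where $v_*w_*=L$. As functions of $h$, the ratio $v/h^d$ is nonincreasing and $w$ is nondecreasing. Therefore

$$\int_0^{h_*}\min\{1/v,w\}\,dh\le\frac{h_*}{v_*}\int_0^1\min\{s^{-d},L\}\,ds\le2L^{1-1/(2d)}\frac{h_*}{v_*},$$

while $\int_{h_*}^{3h_*/2}(1-h)^{d-1}v^{-1}dh\gtrsim h_*/v_*$. Integrating over the rays and using $M\ge1$ gives $\Phi\lesssim L^{1-1/(2d)}M$. ∎

### 4.2 The Construction

We prove Proposition 1. If (4) fails for $L=1$, take $Z=\tilde X^+\tilde X$ when $\delta\le1$, noting that $\|Z\|_1\le n\sqrt{d+1}$, and take $Z=I$ when $\delta>1$. In both cases the cost and rank are $\lesssim1$. From now on assume (4) with $L=1$, and put $\alpha=4\beta=1/(4d)$.

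For each cell choose $b_1,\dots,b_d\in A(p_a)$ with maximal determinant, so that $A(p_a)\subset\{\sum t_kb_k:|t_k|\le1\}$. Call the cell *full* if each of the $2d$ sets

$$p_a\pm b_k/2+\alpha A(p_a)\subset\Omega$$

contains at least $n\alpha^dv_a/4$ samples.

For a full cell, the convex hull of the $2d$ sample means contains $p_a+\alpha A(p_a)$. Indeed, a linear functional $u$ with maximum 1 on $A(p_a)$ is at least $1/d$ at some $\pm b_k$. On the corresponding set, $u(\cdot-p_a)\ge1/(2d)-\alpha=\alpha$.

Assign each $y\in D_1$ to the first cell with $y\in p_a+\alpha A(p_a)$. If that cell is full, then $y=Xq(y)$, where $q(y)$ is a convex combination of the cell's $2d$ averaging vectors. In particular, $\|q(y)\|^2\lesssim1/(nv(y))$.

Let $\pi(x)$ be the last point of $D_1$ on the segment from 0 to $x$. Then $x=(1+t)\pi(x)$ with $0\le t\le\min\{1,2h(\pi(x))\}$, where $t=0$ for $x\in D_1$.

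**Algorithm 1.** For each $j$, write $y=\pi(x_j)$ and $x_j=(1+t)y$, and apply the first rule that fits.

1. If the cell of $y$ or the cell of 0 is not full, let $z_j$ be the j-th unit vector.
2. If $x_j\notin D_1$ and $\delta h(y)\ge1$, do the same.
3. Otherwise let $z_j=(1+t)q(y)-t\,q(0)$.

The output is feasible. Put $g(x)=1/(nv(\pi(x)))$, which equals $\min\{1,\delta h(\pi(x))\}$ outside $D_1$.

Given $x_j$, Chebyshev's inequality for the other $n-1$ samples shows that rule 1 has probability $\lesssim g(x_j)$. Under rule 2, $g(x_j)=1$. Under rule 3, $\|z_j\|^2\lesssim g(x_j)$ and $\delta\nu(z_j)\le2g(x_j)$. Hence

$$\mathbb E\Big[\|Z\|_F^2+\delta\sum_j\nu(z_j)\Big]\lesssim\int_{D_1}\frac1v+\int_{\Omega\setminus D_1}w\circ\pi\lesssim\Phi.$$

The last step uses $w\ge(h/h_*)w_*$ on the outer part of each ray. Finally, $\operatorname{rank}Z\le2dM+\|Z\|_F^2$ and $2\|Z\|_*\le\operatorname{rank}Z+\|Z\|_F^2$. Lemma 2 completes the proof. ∎

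### 4.3 Analysis of the Lower Bound

A *cap* is an intersection of Ω with a closed half-space that has positive volume. For $f\ge0$, let $f^\#(x)$ be the supremum of the averages of $f$ over the caps containing $x$.

**Lemma 3.** $\|f^\#\|_{L^2(\Omega)}\lesssim\|f\|_{L^2(\Omega)}$.

*Proof.* Put $r=d+1$. Identify $\xi\in\mathbb R^r$ with the affine function $\xi(y)=\langle\xi,(y,1)\rangle$, and let Γ be the cone of those ξ that are nonnegative on Ω. Define $F(sy,s)=f(y)$ for $y\in\Omega$ and $0<s\le1$, and $F=0$ elsewhere. Then $\|F\|_2\le\|f\|_2$, and for $\xi\in\Gamma$,

$$\mathcal LF(\xi):=\int F(u)e^{-\langle\xi,u\rangle}du\ \ge\ \frac1r\int_\Omega f(y)e^{-\xi(y)}dy.\tag{5}$$

For compactly supported $\phi\in L^2(\Gamma)$, consider

$$\psi(z)=z^{r/2}\iint F(u)\phi(\xi)e^{-z\langle\xi,u\rangle}\,du\,d\xi.$$

This function is holomorphic for $\operatorname{Re}z>0$, continuous up to the boundary, and $O(|z|^{r/2})$. On the imaginary axis, Plancherel's theorem bounds it by $(2\pi)^{r/2}\|F\|_2\|\phi\|_2$. By Phragmén–Lindelöf, the same bound holds at $z=1$. Thus

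$$\|\mathcal LF\|_{L^2(\Gamma)}\lesssim\|f\|_2.\tag{6}$$

Write a cap as $H=\{y\in\Omega:\ell(y)\le1\}$, with ℓ affine and $\min_\Omega\ell=\ell(y_0)=0$. Let $I_H$ consist of the functions

$$\xi(y)=2(1+\ell(y))+\langle u,y-y_0\rangle+s,\qquad u\in(H-H)^\circ,\quad 0\le s\le1,$$

where ∘ denotes the polar body. By John's theorem, $|I_H|=|(H-H)^\circ|\gtrsim1/|H|$.

For $y\in\Omega$, the point $y_0+(y-y_0)/(1+\ell(y))$ lies in $H$. So $|\langle u,y-y_0\rangle|\le1+\ell(y)$, and $1+\ell\le\xi\le4(1+\ell)$ on Ω. Consequently $H_\xi=\{y\in\Omega:\xi(y)\le8\}$ satisfies

$$H\subset H_\xi\subset y_0+7(H-y_0).$$

Square (5) and average over $I_H$. For $x\in H$ this gives

$$\Big(\frac1{|H|}\int_Hf\Big)^2\lesssim\frac1{|H|}\int_{I_H}(\mathcal LF)^2\lesssim\int_{\xi\in\Gamma,\ |H_\xi|>0}(\mathcal LF(\xi))^2\,\frac{1_{H_\xi}(x)}{|H_\xi|}\,d\xi.$$

The right side does not depend on $H$. Take the supremum over $H$, integrate in $x$, and apply (6). ∎

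Return to the cells of Lemma 2, and write $\ell_a=\ell_{p_a}$. The caps $H_a=\{\ell_a\le8\}$ and $H'_a=\{\ell_a\le16\}$ contain $Q_a$ and have volume $\asymp v_a$. For an integer $k\ge1$, split $H_a$ into a shallow part and a bulk:

$$W_a=\{y\in H_a:v(y)<4^{-dk}v_a\},\qquad B_a=H_a\setminus W_a.$$

**Lemma 4.**

(a) *The matrix $G_{ab}=|W_a\cap W_b|/\sqrt{v_av_b}$ has spectral norm at most $\gamma:=C_d/k^2$.*

(b) *No point lies in more than N of the sets $B_a$, where N depends only on d and k.*

*Proof.* (a) For $f\ge0$, let $\bar f(u)$ be the average of $f$ over $u+A(u)$. This region lies in the cap $\{\ell_u\le2\}$, so $\bar f\lesssim f^\#$. Since $y\in u+A(u)$ exactly when $2u-y\in\Omega$,

$$\int_{H'_a}\bar f=\int_\Omega f(y)\int_{H'_a\cap\frac12(y+\Omega)}\frac{du}{v(u)}\,dy.\tag{7}$$

We claim that the inner integral is at least $4^{-d}k$ for $y\in W_a$. Put $u_s=y+s(p_a-y)$. Then $v(u_0)<4^{-dk}v_a$ and $v(u_{1/4})\ge4^{-d}v_a$. For each $i=1,\dots,k$, choose $s\le1/4$ with $v(u_s)=4^{-di}v_a$, and set $R_i=u_s+\frac13A(u_s)$.

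The point $u_{2s}$ is a convex combination of $u_s$ and $p_a$ with weight at least 2/3 on $u_s$. Hence $A(u_{2s})\supset\frac23A(u_s)$, which gives $2R_i-y\subset\Omega$. Also $R_i\subset H'_a$, because $\ell_a(u_s)\le8$.

On $R_i$ we have $(2/3)^d\le v/v(u_s)\le(4/3)^d$. So the $R_i$ are disjoint, and each contributes at least $4^{-d}$. This proves the claim.

By (7), $(\bar f)^\#\gtrsim(k/v_a)\int_{W_a}f$ throughout $Q_a$. Square, integrate over the disjoint cells, and use Lemma 3 twice:

$$k^2\sum_a\frac1{v_a}\Big(\int_{W_a}f\Big)^2\lesssim\|(\bar f)^\#\|_2^2\lesssim\|f\|_2^2.$$

The bound extends to signed $f$ by taking absolute values. It proves (a), since $G$ is the Gram matrix of the functions $1_{W_a}/\sqrt{v_a}$.

(b) If $y\in B_a$, then $4^{-dk}v_a\le v(y)\le8^dv_a$ and $y+A(y)\subset H'_a$. Every hyperplane section of $H'_a$ has area at most $d|H'_a|$ divided by the width of $H'_a$ in the normal direction. In every direction, the width of $H'_a$ is therefore at most $d|H'_a|/v(y)$ times that of $A(y)$.

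It follows that $H'_a\subset y+\kappa A(y)$ with $\kappa=2d(16d\,4^k)^d$. The cells with $y\in B_a$ are disjoint subsets of this body, each of volume at least $(\beta/8)^dv(y)$. So $N=(8\kappa/\beta)^d$ suffices. ∎

**Proof of Proposition 2.** We choose $L$ and then $k$, both depending only on $d,\eta,\Lambda$. If (4) fails, then $\Phi\le1+\tau$ is bounded, and it suffices that $Z^T\mathbf1=\mathbf1$ forces $\sigma_1(Z)\ge1$. So assume (4).

For $E\subset\Omega$, let $\mathbf 1_E\in\{0,1\}^n$ mark the samples in $E$, and let $n(E)$ count them. Put $n_a=n(Q_a)$.

*Step 1: most cells are well sampled.* Let $\hat G_{ab}=n(W_a\cap W_b)/(n\sqrt{v_av_b})$, so that $\mathbb E\hat G=G$. The positive vector $\omega=\sum_{i\ge0}(G/2\gamma)^i\mathbf1$ satisfies $G\omega\le2\gamma\omega$. With $\theta=\eta/6$, call $a$ *regular* if

$$n_a\ge n|Q_a|/2,\qquad n(H_a)\le n|H_a|/\theta,\qquad(\hat G\omega)_a\le2\gamma\omega_a/\theta.$$

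Since $nv_a\ge L$, Chebyshev's inequality shows that the first condition fails with probability at most θ once $L\ge4/(\beta^d\theta)$. Markov's inequality gives the same bound for the other two. So, with probability at least $1-\eta$, at least $M/2$ indices are regular. We work on this event, which does not depend on $Z$.

*Step 2: many cells keep their weight in their caps.* Let $Z$ be feasible with $J(Z)\le\Lambda\Phi$. For regular $a$, put $\bar z_a=Z\mathbf1_{Q_a}/n_a$. If $\nu(\bar z_a)>h(p_a)/(d+1)$, then by convexity the columns of that cell contribute $\gtrsim\delta nv_ah(p_a)\ge L$ to the second term of (1). By Lemma 2, the number of such cells is

$$\lesssim\Lambda\Phi/L\lesssim\Lambda L^{-1/(2d)}M.$$

Fix $L$ so large that this number is at most $M/4$. Let $S$ be the set of remaining regular indices, and let $m=|S|\ge M/4$. Then

$$\|Z\|_*\le\Lambda\Phi\le\Lambda'm,\tag{8}$$

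where Λ′ depends only on $d,\eta,\Lambda$, and not on $k$.

Let $a\in S$. By feasibility, $\sum_i(\bar z_a)_i\ell_a(x_i)$ is the mean of $\ell_a$ over the samples in $Q_a$, so it is at most 2. By Lemma 1(c), the negative entries contribute at least −1. The positive entries outside $H_a$ therefore sum to at most 3/8. Thus

$$\mathbf1_{H_a}^T\bar z_a\ge\tfrac12,\qquad\|\bar z_a\|_1\le2.\tag{9}$$

*Step 3: the shallow parts carry little weight.* Let $U$, $P_W$ and $P_B$ have columns $\mathbf1_{Q_a}/\sqrt{n_a}$, $\mathbf1_{W_a}/\sqrt{n_a}$ and $\mathbf1_{B_a}/\sqrt{n_a}$, respectively, for $a\in S$. The columns of $U$ are orthonormal, and (9) gives

$$\operatorname{tr}\big((P_W+P_B)^TZU\big)\ge m/2.$$

The nonnegative symmetric submatrix $\hat G_{SS}$ satisfies $\hat G_{SS}\omega_S\le(2\gamma/\theta)\omega_S$, so its norm is at most $2\gamma/\theta$. Entrywise, $0\le P_W^TP_W\le2\beta^{-d}\hat G_{SS}$. Hence $\|P_W\|\lesssim1/(k\sqrt\theta)$.

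Fix $k$ so that this bound gives $\|P_W\|\le1/(4\Lambda')$. By (8), the $m\times m$ matrix $T=P_B^TZU$ then has trace at least $m/4$.

*Step 4: the trace is spread over many singular values.* The matrix $T$ is diagonally similar to $(\mathbf1_{B_a}^T\bar z_b)_{a,b\in S}$. By (9) and Lemma 4(b), the columns of the latter have ℓ₁ norm at most $2N$. All eigenvalues of $T$ thus have modulus at most $2N$. Weyl's majorization inequality gives

$$\sum_i\sigma_i(T)^{1/2}\ge\sum_i|\lambda_i(T)|^{1/2}\ge\frac{m}{4\sqrt{2N}}.$$

Moreover, $\|P_B\|^2\le N\max_{a\in S}n(H_a)/n_a\lesssim N/\theta$ and $\sigma_i(T)\le\|P_B\|\sigma_i(Z)$. So

$$\sum_{i\le m}\sigma_i(Z)^{1/2}\ge2\zeta m$$

for some $\zeta=\zeta(d,\eta,\Lambda)>0$.

The terms smaller than ζ contribute at most $\zeta m$. If $m'$ terms remain, Cauchy–Schwarz and (8) give $\zeta m\le\sqrt{m'\Lambda'm}$. Hence at least $\zeta^2m/\Lambda'$ singular values are at least $\zeta^2$. Since $m\ge\Phi/\Lambda'$, the proof is complete. ∎

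## 5 Applications

### 5.1 The Cheapest and the Most Expensive Shapes

We use two published results. Let $V(\varepsilon)$ be the volume of the union of all caps of volume at most ε.

- **Bárány and Larman [8].** For ε small in terms of d, $V(\varepsilon)\gtrsim\varepsilon\log^{d-1}(1/\varepsilon)$. For a polytope the reverse inequality holds with a constant depending on the polytope. For m large in terms of d, the expected volume missed by the convex hull of m samples is $\asymp V(1/m)$.
- **Arya, da Fonseca and Mount [9].** For $0<\varepsilon\le1$, a convex body $\Omega'$ with centroid 0 can be covered by $\lesssim\varepsilon^{-(d-1)/2}$ centrally symmetric convex bodies whose doubles about their centers lie in $(1+\varepsilon)\Omega'$.

**Corollary 1.** *Let $d\ge2$ and $\tau=n\min(1,\delta)\ge2$. Every convex body satisfies*

$$(\log\tau)^d\ \lesssim\ \Phi\ \lesssim\ \min\Big\{(n\delta)^{\frac{d-1}{d+3}},\ n^{\frac{d-1}{d+1}}\Big\}.$$

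*Ellipsoids attain the upper order. Polytopes attain the lower order, with a constant depending on the polytope. For $d=1$, $\Phi\asymp\log\tau$.*

*Proof.* The smallest cap containing $x$ has volume between $v(x)/2$ and $d^dv(x)$, by symmetry of $A(x)$ and Lemma 1(c). Hence

$$I(s):=\int_\Omega\min\{1/v,s\}\asymp\int_0^sV(1/t)\,dt.\tag{10}$$

We have $\tau h\le w\le\tau$ and $|\{h<\varepsilon\}|\le d\varepsilon$. Splitting at $h=\tau^{-1/2}$ gives

$$1+I(\sqrt\tau)-d\le\Phi\le1+I(\tau).$$

Together with $\Phi\ge1$ and [8], this proves the logarithmic statements.

Now take $\varepsilon=\max\{n^{-2/(d+1)},(n\delta)^{-2/(d+3)}\}$, so that $n\min(1,\delta\varepsilon)=\varepsilon^{-(d+1)/2}$. The layer $\{h<\varepsilon\}$ contributes $\lesssim\varepsilon^{-(d-1)/2}$ to Φ. Cover the rest, which is $(1-\varepsilon)\Omega$, using [9]. On each covering body $P$ we have $v\ge|P|$, so each contributes at most 1. This proves the upper bound.

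In a ball, $A(x)$ is a lens of thickness $\asymp h$ and radius $\asymp\sqrt h$, so $v\asymp h^{(d+1)/2}$. The layer $\varepsilon/2\le h\le\varepsilon$ then contributes $\gtrsim\varepsilon^{-(d-1)/2}$. ∎

**A toy example.** Sample n points from a square and n from a disk, on independent affine planes. At $\delta=0$ both blocks have rank and trace norm 3. At $\delta=1$ their trace norms and numerical ranks have orders $\log^2n$ and $n^{1/5}$. For any shape, the rank can stay bounded only if $\delta=O(1/n)$.

### 5.2 Barycentric Coordinates of Least Trace Norm

For $\delta=\infty$, the columns of $Z$ are barycentric coordinates of the samples with respect to the sample itself. Call $x_j$ a *record* if it lies outside the convex hull of $x_1,\dots,x_{j-1}$.

**Corollary 2.** *For every convex body, the expected least trace norm of a nonnegative feasible matrix is ≍ the expected number of records.*

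*Proof.* By Proposition 1 and Theorem 1, the first quantity is $\asymp1+I(n)$. The probability that $x_{m+1}$ is a record is the expected volume missed by m samples. Sum over $m<n$, and apply [8] and (10). ∎

## 6 Conclusions

Once the ℓ₁ term is present, the size of the spectrum of an MSR block is governed by the affine invariant Φ. For fixed δ it ranges from $(\log n)^d$ to $n^{(d-1)/(d+3)}$, so the rank of a block does not report the dimension of its subspace. The results assume uniform noiseless samples, and their constants depend on d. We bound the numerical rank of the minimizers from both sides, but their exact rank only from below. Its order remains open.
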